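\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hf}{\mathsf{HF}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Integration Times for Frictionless Hamiltonian Descent\\ on Strongly Convex Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a quadratic with condition number $\kappa$, Frictionless Hamiltonian Descent with Chebyshev integration times is known to converge at the rate $\exp(-\Theta(K/\sqrt{\kappa}))$ in $K$ iterations. We prove that the best worst-case rate over all schedules of integration times is $\exp(-\Theta(K\kappa^{-1/K}))$, and we find the optimal exponent, up to constants, under any additional budget on the total integration time. For a fixed accuracy, the number of iterations drops from order $\sqrt{\kappa}$ to $(1+o(1))\log\kappa/\log\log\kappa$, which is optimal including the constant. We also show that, at high accuracy and for large $\kappa$, the least total integration time lies between $1+c_1$ and $1.21$ times that of Heavy Ball flow, where $c_1>0$ is absolute. For fixed $K$, the constant in the optimal rate is governed by sphere packing in dimension $K-1$.
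\end{abstract}

\section{Introduction}

A particle that moves without friction trades potential energy for kinetic energy and keeps their sum fixed. Hamiltonian Monte Carlo (HMC) turns this motion into a sampler by redrawing the velocity from time to time \citep{Duane87}. If the velocity is instead set to zero, the same motion becomes an optimization method \citep{Teel19,Wang24}. The only design choice is then how long the particle moves between resets. This paper determines how much that choice can achieve on the problem
\begin{equation}\label{quadratic}
\min_{x\in\reals^d} f(x),\qquad f(x):=\tfrac12 x^\top Ax-b^\top x,\qquad mI\preceq A\preceq LI,
\end{equation}
where $m>0$. We write $x_*:=A^{-1}b$ and $\kappa:=L/m$.

The Hamiltonian $H(x,v):=f(x)+\frac12\|v\|_2^2$ generates the flow $\dot x=v$, $\dot v=-\nabla f(x)$. Let $\hf_\eta(x_0,v_0)$ be its state at time $\eta$. Algorithm~\ref{alg} is Frictionless Hamiltonian Descent, as formulated by \citet{Wang24}. Conservation of $H$ gives $f(x_{k+1})\le f(x_k)$ for every $\eta_k$, so arbitrarily long steps are safe.

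\begin{algorithm}[h]
\caption{\textsc{Frictionless Hamiltonian Descent (Frictionless-HD)} \citep{Wang24}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a point $x_1\in\reals^d$ and a schedule $\eta=(\eta_1,\dots,\eta_K)\in[0,\infty)^K$.
\FOR{$k=1$ to $K$}
\STATE $(x_{k+1},v_{k+1})=\hf_{\eta_k}(x_k,0)$.
\ENDFOR
\STATE \textbf{Output:} $x_{K+1}$.
\end{algorithmic}
\end{algorithm}

A schedule may depend on $m$ and $L$, but not on $d$, $A$, $b$ or $x_1$. Its \emph{total integration time} is $\sum_k\eta_k$. Its worst-case error is
\[
\err(\eta):=\sup\frac{\|x_{K+1}-x_*\|_2}{\|x_1-x_*\|_2},
\]
where the supremum is over all instances of \eqref{quadratic} and all $x_1\ne x_*$. The main theorem of \citet[Theorem~1]{Wang24} concerns the Chebyshev schedule of \citet{WW23} and states that
\begin{equation}\label{cheb}
\err(\eta)\le\frac{2}{\varrho^K+\varrho^{-K}},\qquad \varrho:=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
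\end{equation}
This guarantees error $\epsilon$ after order $\sqrt\kappa\log(1/\epsilon)$ iterations. Up to logarithmic factors in $\kappa$ and $1/\epsilon$, the total integration time matches that of the Heavy Ball flow \citep{Polyak64},
\begin{equation}\label{HB}
\ddot x+2\sqrt m\,\dot x+\nabla f(x)=0.
\end{equation}

The bound \eqref{cheb} compares a product of cosines with a polynomial, so it uses only the first zero of each cosine. We find that the later zeros are worth an exponential improvement in the dependence on $\kappa$. Our contributions are as follows.
\begin{itemize}
\item For every $\kappa\ge4$, $K\ge1$ and $T>0$, the best error of a schedule with $K$ iterations and total time at most $T$ is
\[
\exp\Big(-\Theta\big(\min\{K\kappa^{-1/K},\ \sqrt m\,T,\ mT^2\}\big)\Big),
\]
with absolute constants (Theorem~\ref{thm:main}). In particular, the optimal orders of the iteration count and of the total time are attained together.
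\item The optimal iteration count is asymptotic to $\log\kappa/\log\log\kappa$ for fixed $\epsilon$, and to $\log_2(1/\epsilon)$ when $1\ll\log\kappa\ll\log(1/\epsilon)$. One infinite schedule that depends only on $m$ attains both (Theorem~\ref{thm:anytime} and Corollary~\ref{cor:sharp}). These schedules come from the probabilistic method. A closed-form schedule loses at most a factor $O(\log\log\kappa)$ in the iteration count (Theorem~\ref{thm:explicit}).
\item At high accuracy, Frictionless-HD needs at most $1.21$ times the integration time of \eqref{HB}, uniformly in $\kappa$. For large $\kappa$, no schedule brings this ratio down to $1$ (Theorem~\ref{thm:HB}).
\item For fixed $K$ and $\kappa\to\infty$, we bound the constant in front of $\kappa^{-1/K}$ on both sides by sphere packing densities. This determines it for $K\in\{2,3,4,9,25\}$ (Theorem~\ref{thm:packing}).
\end{itemize}
As in \citet{Wang24}, an iteration is one exact flow. Our iteration counts are not gradient counts, so they do not conflict with lower bounds for first-order methods.

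\medskip\noindent
\textbf{More related works.}
\citet{FW25} use exponentially distributed integration times, an idea also studied for HMC on Gaussians \citep{Jiang23}. \citet{AGS24} use long uniformly distributed times for the same sampling problem. For each fixed quadratic, Example~2 of \citet{FW25} bounds the mean squared error by a factor $1-2m/(\gamma^2+4m)$ per iteration, where $1/\gamma$ is the mean integration time. In root mean square this factor is always above $2^{-1/2}$, and the expected total time they report is $4\log(1/\epsilon)/\sqrt m$. Our corresponding asymptotic constants are $1/2$ and $1.21$, and our guarantees hold for all instances at once. \citet{WSFMWW26} obtain deterministic acceleration by restarting from an average of the trajectory, which changes the algorithm. Both works cover general convex functions, which we do not. Both also have iteration counts free of $\kappa$. Our lower bound shows that this is impossible for a worst-case guarantee on Algorithm~\ref{alg} with a predetermined schedule. Reset rules that observe the trajectory \citep{Teel19,SC20} are outside our model.

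Products of cosines also describe the rodeo algorithm in quantum computing. There, \citet{Choi21} observed that a random factor $\cos^2$ typically contributes $1/4$ at a fixed frequency. \citet{CO23} pointed out the large fluctuations of random schedules and proposed blocks of times spread over exponentially many scales, and \citet{Patkowski26} optimize geometric schedules numerically. We use blocks of this kind in Theorem~\ref{thm:explicit}. Section~\ref{sec:packing} uses the lifting construction of \citet{SVC11}. We are not aware of earlier matching upper and lower bounds for this minimax problem.

\section{The minimax rate of Frictionless Hamiltonian Descent for strongly convex quadratic problems}

Replacing $A$ by $A/m$ and $\eta$ by $\sqrt m\,\eta$ does not change the error. We therefore take $m=1$ in all lemmas and proofs. Define
\[
R:=\sqrt\kappa,\qquad \phi(t):=-\log|\cos t|\in[0,\infty],\qquad
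S_\eta(\omega):=\sum_{k=1}^K\phi(\eta_k\omega),\qquad
G(\eta):=\min_{\omega\in[1,R]}S_\eta(\omega).
\]

\begin{lemma}[cf.\ Lemmas 4 and 6 in \citealp{Wang24}]\label{lem:reduce}
Every schedule satisfies $\err(\eta)=e^{-G(\eta)}$.
\end{lemma}
\begin{proof}
The flow started at rest is $x_t-x_*=\cos(t\sqrt A)(x_0-x_*)$. Hence $x_{K+1}-x_*=\prod_k\cos(\eta_k\sqrt A)\,(x_1-x_*)$. Diagonalizing $A$ gives $\err(\eta)\le e^{-G(\eta)}$. For equality, let $\omega$ attain the minimum, take $A=\operatorname{diag}(1,\omega^2,\kappa)$, and let $x_1-x_*$ be the second basis vector.
\end{proof}

The function $\phi$ is even, has period $\pi$, and has mean $\log2$. Its Taylor coefficients at $0$ are nonnegative, so
\begin{equation}\label{phi}
\phi(t)/t^2\ \text{ is increasing on }(0,\pi/2)\text{ and tends to }\tfrac12\text{ as }t\downarrow0.
\end{equation}
We also use $J(t):=\int_0^t(\phi(y)-\log2)\,dy$. This function is odd and has period $\pi$. On $[0,\pi/2]$ it is convex and vanishes at both ends, so it is nonpositive there.

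We begin with three obstructions that apply to every schedule. The first is that no schedule gains much more than $\log 2$ per iteration when $R$ is large.

\begin{lemma}\label{lem:average}
If $R>1$, then $G(\eta)\le K\big(\frac{R}{R-1}\big)^2\log2$.
\end{lemma}
\begin{proof}
The function $t\mapsto\int_0^tJ=\int_0^t(t-y)(\phi(y)-\log2)\,dy$ is even and has period $\pi$. It is nonpositive on $[0,\pi/2]$, and hence everywhere. Taking $t=\eta_kR$ and $y=\eta_k\omega$ gives
\[
\int_0^R(R-\omega)\,\phi(\eta_k\omega)\,d\omega\le\tfrac12R^2\log2,
\]
which also holds if $\eta_k=0$. Summing over $k$ and using $\phi\ge0$, we get $\frac12(R-1)^2G(\eta)\le\frac12KR^2\log2$.
\end{proof}

The second is resonance, in the form of Dirichlet's approximation theorem.

\begin{lemma}\label{lem:dirichlet}
For every $\eta\in\reals^K$ and $R\ge1$, there is an integer $\omega\in[1,R]$ such that $\dist(\eta_k\omega,\pi\Z)\le\pi R^{-1/K}$ for all $k$.
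\end{lemma}
\begin{proof}
In the torus $\reals^K/\pi\Z^K$, center a cube of side $\pi R^{-1/K}$ at each point $j\eta$, $j=0,\dots,\lfloor R\rfloor$. The volumes add up to more than $\pi^K$, so two of the cubes meet. Let $\omega$ be the difference of their indices.
\end{proof}

The third concerns the total time. Its proof is a classical harmonic measure argument for entire functions of exponential type.

\begin{lemma}\label{lem:time}
Let $R>1$ and $T=\sum_k\eta_k$. Then $\frac2\pi\arccos(1/R)\,G(\eta)\le T$. If $T\le1$, then also $G(\eta)\le T^2$.
\end{lemma}
\begin{proof}
For complex $|\zeta|<1$, put
\begin{equation}\label{F}
z:=\frac{2\zeta}{1+\zeta^2},\qquad r:=\frac{1-\zeta^2}{1+\zeta^2},\qquad F(\zeta):=e^{-Tr}\prod_{k=1}^K\cos(\eta_kz).
\end{equation}
Both numbers $r\pm iz=(1\pm i\zeta)/(1\mp i\zeta)$ have positive real part. Since
\[
e^{-\eta_kr}\cos(\eta_kz)=\tfrac12\big(e^{-\eta_k(r+iz)}+e^{-\eta_k(r-iz)}\big),
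\]
we have $|F|\le1$. At a boundary point $\zeta=e^{i\theta}\ne\pm i$, the number $r$ is imaginary and $z=1/\cos\theta$. Thus $|F|\le e^{-G(\eta)}$ on the two arcs where $|\cos\theta|\ge1/R$. Let $\mu_R(\zeta)$ be the Poisson integral of the indicator of these arcs. As $F$ is bounded and holomorphic, $\log|F|$ is at most the Poisson integral of its boundary values, so
\begin{equation}\label{poisson}
\log|F(\zeta)|\le-G(\eta)\,\mu_R(\zeta).
\end{equation}
The first claim follows from $F(0)=e^{-T}$ and $\mu_R(0)=\frac2\pi\arccos(1/R)$. If $T\le1$, then \eqref{phi} gives $G(\eta)\le S_\eta(1)\le\phi(1)\sum_k\eta_k^2\le T^2$.
\end{proof}

To match these bounds, we use a random time whose phase is \emph{exactly} uniform at every frequency $\omega\ge1$. Let $\tau,\tau_1,\tau_2,\dots$ be independent, each with density
\begin{equation}\label{density}
\frac{16\pi\cos^2t}{(\pi^2-4t^2)^2},\qquad t>0.
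\end{equation}
This is the kernel of \citet{Bohman61}, folded onto the half-line. The fact that a band-limited density has uniform residues is familiar from quantization theory \citep{WK08}.

\begin{lemma}\label{lem:phase}
We have $\E\tau\le\pi/2$. For $s>0$ and $\omega\ge1$, the moment $M(s):=\E|\cos(\tau\omega)|^s$ does not depend on $\omega$, and
\[
M(s)\le\sqrt{2/(\pi s)},\qquad M(s)\le\exp(-s\log2+s^2).
\]
\end{lemma}
\begin{proof}
Let $\psi(y):=\cos(\pi y/2)$ on $[-1,1]$ and $\psi:=0$ elsewhere. Then $\int\psi^2=1$, and the Fourier transform is $\hat\psi(t)=4\pi\cos t/(\pi^2-4t^2)$. By Plancherel's theorem, $\hat\psi^2/(2\pi)$ is the density of a random variable $Z$ with $\E Z^2=\int(\psi')^2=\pi^2/4$. The variable $|Z|$ has density \eqref{density}, so $\E\tau\le\pi/2$.

The characteristic function of $Z$ is $\psi*\psi$, which vanishes outside $(-2,2)$. Hence $\E e^{2ij\omega Z}=0$ for all integers $j\ne0$, which means that $\omega Z$ is uniform modulo $\pi$. Therefore $M(s)=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-s\phi(t)}dt$. The first bound follows from $\phi(t)\ge t^2/2$. For the second, use $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and the fact that $\phi^2$ has mean $\log^22+\pi^2/12<2$.
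\end{proof}

The next lemma passes from one frequency to a whole interval. Its cost is linear in the right endpoint, together with one factor of $M(s)$. We need both features to reach the exponent $1/K$.

\begin{lemma}\label{lem:tail}
Let $0<\rho_1\le\dots\le\rho_K$ and $\eta_k:=\tau_k/\rho_k$. Let $2\le j\le K$, $\bar\omega\ge\rho_j$ and $\ell>0$. For every $s>0$,
\begin{equation}\label{tail1}
\Pr\Big[\min_{\omega\in[\rho_j,\bar\omega]}S_\eta(\omega)\le\ell\Big]\le\frac{3j\bar\omega}{\rho_1}\,e^{s\ell}M(s)^{j-1}.
\end{equation}
In particular,
\begin{equation}\label{tail2}
\Pr\Big[\min_{\omega\in[\rho_j,\bar\omega]}S_\eta(\omega)\le\ell\Big]\le\frac{3j\bar\omega}{\rho_1}\Big(\frac{7\ell}{j}\Big)^{(j-1)/2}.
\end{equation}
\end{lemma}
\begin{proof}
The function $g(t):=|\cos t|^s$ is locally absolutely continuous, and $e^{-sS_\eta(\omega)}\le\prod_{k\le j}g(\eta_k\omega)$. So
\[
\max_{[\rho_j,\bar\omega]}e^{-sS_\eta}\le\prod_{k\le j}g(\eta_k\rho_j)+\sum_{k\le j}\int_{\rho_j}^{\bar\omega}\eta_k|g'(\eta_k\omega)|\prod_{i\le j,\ i\ne k}g(\eta_i\omega)\,d\omega.
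\]
For $i\le j$ and $\omega\ge\rho_j$, Lemma~\ref{lem:phase} gives $\E g(\eta_i\omega)=M(s)$. By independence and Tonelli's theorem, the $k$th integral has expectation $M(s)^{j-1}\E V_k$, where $V_k$ is the total variation of $g$ on $[\eta_k\rho_j,\eta_k\bar\omega]$. The variation of $g$ between consecutive multiples of $\pi/2$ is $1$, so
\[
\E V_k\le1+\tfrac2\pi\,\bar\omega\,\E\eta_k\le2\bar\omega/\rho_1.
\]
The expected maximum is thus at most $M(s)^j+2j(\bar\omega/\rho_1)M(s)^{j-1}$. Since $M(s)\le1$, Markov's inequality gives \eqref{tail1}. For \eqref{tail2}, take $s=(j-1)/(2\ell)$. Then
\[
e^{s\ell}M(s)^{j-1}\le\Big(\frac{4e\ell}{\pi(j-1)}\Big)^{(j-1)/2},
\]
and it remains to use $j-1\ge j/2$ and $8e/\pi<7$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c\in(0,1)$ with the following property. Let $\kappa\ge4$, $K\ge1$ and $T\in(0,\infty]$, and set
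\[
\Psi:=\min\big\{K\kappa^{-1/K},\ \sqrt m\,T,\ mT^2\big\}.
\]
\begin{enumerate}
\item[(a)] There is a schedule with $K$ iterations and total time at most $T$ for which Frictionless-HD satisfies, on every instance of \eqref{quadratic} and from every initial point,
\[
\|x_{K+1}-x_*\|_2\le e^{-c\Psi}\,\|x_1-x_*\|_2.
\]
\item[(b)] Every schedule with $K$ iterations and total time at most $T$ has $\err(\eta)\ge e^{-25\Psi}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (b).} Here $R\ge2$, so Lemma~\ref{lem:time} gives $G(\eta)\le\frac32\min\{T,T^2\}$. If $R^{1/K}\ge3$, then Lemma~\ref{lem:dirichlet}, \eqref{phi} and $\phi(\pi/3)=\log2$ give
\[
G(\eta)\le K\phi(\pi R^{-1/K})\le(9\log2)\,K\kappa^{-1/K}.
\]
If $R^{1/K}<3$, then Lemma~\ref{lem:average} gives $G(\eta)\le4K\log2\le(36\log2)K\kappa^{-1/K}$. Finally, $36\log2<25$.

\emph{Part (a).} We find absolute constants $c_0\le\frac12$ and $C_0\ge1$ such that, whenever $0<u\le KR^{-2/K}$, some $\eta\in[0,\infty)^K$ satisfies
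\begin{equation}\label{goal}
G(\eta)\ge c_0u\qquad\text{and}\qquad\sum_k\eta_k\le C_0\max\{u,\sqrt u\}.
\end{equation}
Taking $u=\min\{KR^{-2/K},T/C_0,(T/C_0)^2\}$ then proves (a) with $c=c_0/C_0^2$.

If $K=1$, let $\eta_1=\sqrt u$. Then $\eta_1R\le1$, and \eqref{phi} gives $G(\eta)\ge u/2$. If $K\ge2$, let
\[
n:=\max\{2,\lceil u\rceil\}\le K,\qquad
\rho_k:=\max\{1,u^{-1/2}\}\cdot\max\{1,k/n\}^2,\qquad
\eta_k:=\tau_k/\rho_k.
\]
Put $p_0:=\Pr[1\le\tau\le3/2]>0$ and $C_0:=4\pi/p_0$. We have $\sum_k\rho_k^{-1}\le2n/\rho_1\le4\max\{u,\sqrt u\}$. By Markov's inequality, the time bound in \eqref{goal} fails with probability at most $p_0/2$.

Since $\rho_1=\rho_n$, the following three kinds of intervals cover $[1,R]$.

\emph{The interval $[1,\rho_1)$.} It is empty unless $u<1$, and then $\rho_1=u^{-1/2}$. On the event $1\le\tau_1\le3/2$, every $\omega$ in it has $\sqrt u\le\eta_1\omega\le3/2$. Hence $S_\eta(\omega)\ge u/2$.

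\emph{The intervals $[\rho_j,\rho_{j+1}]$ for $n\le j<K$.} Here $u\le j$ and $\rho_{j+1}/\rho_1\le(j+1)^2$. By \eqref{tail2}, the probability that $S_\eta\le c_0u$ somewhere on this interval is at most $3j(j+1)^2(7c_0)^{(j-1)/2}$.

\emph{The interval $[\rho_K,R]$, if $\rho_K\le R$.} We use \eqref{tail2} with $j=K$. Since $1/\rho_1\le\sqrt u$ and $R(u/K)^{K/2}\le1$, the corresponding probability is at most
\[
3KR\sqrt u\,\Big(\frac{7c_0u}{K}\Big)^{(K-1)/2}
=3K^{3/2}\,R\Big(\frac uK\Big)^{K/2}(7c_0)^{(K-1)/2}
\le3K^{3/2}(7c_0)^{(K-1)/2}.
\]

The probabilities for the last two kinds add up to at most $\sum_{j\ge2}3j(j+1)^2(7c_0)^{(j-1)/2}$. Fix $c_0$ so small that this sum is below $p_0/2$. The event $1\le\tau_1\le3/2$ has probability $p_0$, so it contains an outcome at which none of the failures occurs. That outcome satisfies \eqref{goal}.
\end{proof}

Randomness is used only to find the schedule. Once it is chosen, its guarantee is deterministic and holds for every ordering of the times, just like \eqref{cheb}.

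From now on, $\kappa\ge4$ and $0<\epsilon\le\frac12$. Let $K_*(\kappa,\epsilon)$ be the least $K$ for which some schedule has $\err(\eta)\le\epsilon$, and write
\[
\ell:=\log(1/\epsilon),\qquad q:=\frac{\log\kappa}{\log(1/\epsilon)}.
\]

\begin{corollary}\label{cor:order}
With absolute constants,
\begin{equation}\label{Kstar}
\frac{\log\kappa}{\log(1+25q)}\le K_*(\kappa,\epsilon)=\Theta\Big(\frac{\log\kappa}{\log(1+q)}\Big).
\end{equation}
Error $\epsilon$ is attained by a schedule with $O(K_*)$ iterations and total time $O(\ell/\sqrt m)$. Every schedule with error at most $\epsilon$ has total time at least $2\ell/(3\sqrt m)$.
\end{corollary}
\begin{proof}
Put $y:=(\log\kappa)/K$. Then $K\kappa^{-1/K}=\ell q/(ye^y)$, and $e^y-1\le ye^y\le e^{2y}-1$. If $\err(\eta)\le\epsilon$, Theorem~\ref{thm:main}(b) gives $e^y-1\le25q$, which is the inequality in \eqref{Kstar}.

Conversely, let $K=\lceil2\log\kappa/\log(1+cq)\rceil$ and $T=\max\{1,\ell/c\}$. Then $ye^y\le cq$, so $c\Psi\ge\ell$ and Theorem~\ref{thm:main}(a) applies. The two bounds on $K_*$ have the same order, because $\log(1+cq)\ge c\log(1+q)$, $\log(1+25q)\le25\log(1+q)$ and $\log\kappa/\log(1+q)\ge\ell\ge\log2$. The last claim is Lemma~\ref{lem:time}.
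\end{proof}

\section{Anytime and closed-form Frictionless Hamiltonian Descent}

The Chebyshev schedule and the schedule of Theorem~\ref{thm:main} both need $L$ and $K$ in advance. The next schedule needs neither.

\begin{theorem}\label{thm:anytime}
Let $\delta\in(0,1)$ and $\eta_k:=\tau_k/\sqrt m$ for $k\ge1$. With probability at least $1-\delta$, the following holds simultaneously for all $K\ge2$ and all $\kappa$:
\begin{equation}\label{anytime}
\err(\eta_1,\dots,\eta_K)\le\min\Big\{\exp\Big(-\frac K7\,e^{-2\Lambda/(K-1)}\Big),\ \ 2^{-(K-1)}e^{2\sqrt{K\Lambda}}\Big\},
\end{equation}
where $\Lambda:=\log\big(6K^3\sqrt\kappa\,\log_2^2(4\sqrt\kappa)/\delta\big)$. Almost surely, $\sum_{k\le K}\eta_k\le(\frac\pi2+o(1))K/\sqrt m$ as $K\to\infty$.
\end{theorem}
\begin{proof}
For integers $K\ge2$ and $i\ge1$, define
\[
\Lambda_{K,i}:=\log\frac{3K^3\,i(i+1)2^i}{\delta},\qquad
\ell_{K,i}:=\max\Big\{\frac K7e^{-2\Lambda_{K,i}/(K-1)},\ (K-1)\log2-2\sqrt{K\Lambda_{K,i}}\Big\}.
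\]
Apply Lemma~\ref{lem:tail} to the first $K$ times, with all $\rho_k=1$, $j=K$ and $\bar\omega=2^i$. If the first term attains the maximum, use \eqref{tail2}. Otherwise use \eqref{tail1} with $s=\sqrt{\Lambda_{K,i}/K}$ and the second bound on $M(s)$. In both cases,
\[
\Pr\Big[\min_{[1,2^i]}S_{(\eta_1,\dots,\eta_K)}\le\ell_{K,i}\Big]\le3K2^ie^{-\Lambda_{K,i}}=\frac{\delta}{K^2\,i(i+1)}.
\]
These probabilities sum to less than $\delta$. Given $\kappa$, take $i=\lfloor\log_2R\rfloor+1$. Then $R\le2^i\le2R$ and $\Lambda_{K,i}\le\Lambda$, which gives \eqref{anytime}. The last claim is the strong law of large numbers.
\end{proof}

Fix, once and for all, a sequence $(\tau_k)$ that satisfies Theorem~\ref{thm:anytime} with $\delta=\frac12$. Let $K_\tau(\kappa,\epsilon)$ be the number of iterations after which its worst-case error is at most $\epsilon$.

\begin{corollary}\label{cor:sharp}
We have $K_\tau=O(K_*)$ uniformly in $\kappa$ and $\epsilon$. Moreover:
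\begin{enumerate}
\item[(a)] If $q\to\infty$, then $K_\tau\sim K_*\sim\log\kappa/\log q$. For fixed $\epsilon$, this is asymptotic to $\log\kappa/\log\log\kappa$.
\item[(b)] If $q\to0$ and $\kappa\to\infty$, then $K_\tau\sim K_*\sim\log_2(1/\epsilon)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The lower bounds on $K_*$ are \eqref{Kstar} for (a) and Lemma~\ref{lem:average} for (b). Since $K_*\le K_\tau$, it remains to bound $K_\tau$ from above. Fix $\xi>0$.

For (a), note that $\log\kappa\ge q\log2$, so $\log\kappa/\log q\to\infty$. Take $K=1+\lceil(1+\xi)\log\kappa/\log q\rceil$. Eventually $K\le\log\kappa$, so $2\Lambda=(1+o(1))\log\kappa$. For large $q$ it follows that
\[
\frac K7e^{-2\Lambda/(K-1)}\ge\frac{\ell q}{7\log q}\,q^{-(1+o(1))/(1+\xi)}\ge\ell.
\]

For (b), take $K=\lceil(1+\xi)\ell/\log2\rceil$. Then $\ell\to\infty$ and $\Lambda=o(\ell)$, so the second bound in \eqref{anytime} is eventually at most $\epsilon$.

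Part (a) gives $K_\tau=O(K_*)$ for $q$ above an absolute constant $q_0$. For $q\le q_0$, we have $\Lambda\le O(\ell)+3\log K$. The second bound in \eqref{anytime} is then at most $\epsilon$ for $K=\lceil a\ell\rceil$ with a large absolute constant $a$. Also $K_*\ge\ell/(4\log2)$ by Lemma~\ref{lem:average}.
\end{proof}

We next give a schedule that involves no random choice. It consists of dyadic blocks, in the spirit of the super iterations of \citet{CO23}. The saving in iterations comes from letting the block lengths decay harmonically.

\begin{theorem}\label{thm:explicit}
Let $B:=\lceil\log_2(2\sqrt\kappa)\rceil$ and $n:=\lceil\log_2(1/\epsilon)\rceil$. Set $B_0:=B$ and $B_i:=\min\{B,\lceil n/i\rceil\}$ for $1\le i<n$. Run Frictionless-HD with the $n$ blocks of times
\[
\frac{\pi}{2\sqrt m},\ \frac{\pi}{4\sqrt m},\ \dots,\ \frac{\pi}{2^{B_i}\sqrt m}\qquad(i=0,\dots,n-1).
\]
Then $\err(\eta)\le\epsilon$, the total time is less than $\pi n/\sqrt m$, and $K\le B+n(2+\log B)$.
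\end{theorem}
\begin{proof}
Fix $\omega\in[1,R]$ and put $y:=\log_2(2\omega)\in[1,B]$. If $B_i\ge y$, then $\pi\omega2^{-B_i}\le\pi/2$. Vi\`ete's identity and the bound $\sin t\ge2t/\pi$ on $[0,\pi/2]$ give
\[
\prod_{j=1}^{B_i}|\cos(\pi\omega2^{-j})|=\frac{|\sin(\pi\omega)|}{2^{B_i}\sin(\pi\omega2^{-B_i})}\le\frac1{2\omega}=2^{-y}.
\]
Every index $0\le i<n/y$ has $B_i\ge y$, and there are at least $n/y$ such indices. So the full product is at most $2^{-n}\le\epsilon$ in absolute value. Each block takes time less than $\pi$. Finally,
\[
K=\sum_iB_i\le B+n+\int_0^n\min\{B,n/t\}\,dt=B+n(2+\log B).\qedhere
\]
\end{proof}

For example, when $\kappa=10^6$ and $\epsilon=10^{-6}$, this schedule has $81$ iterations. The bound \eqref{cheb} requires more than $7000$.

\section{Frictionless Hamiltonian Descent versus Heavy Ball flow}

Started at rest, the Heavy Ball flow \eqref{HB} has worst-case error $(1+\sqrt m\,T)e^{-\sqrt m\,T}$ at time $T$; see the proof of Theorem~2 in \citet{Wang24} and the example after it. It therefore needs time $(1+o(1))\ell/\sqrt m$ as $\epsilon\to0$. Corollary~\ref{cor:order} matches this up to a constant factor. We now show that the factor is small, but larger than one.

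\begin{lemma}\label{lem:W}
For all $\omega\ge1$,
\[
W(\omega):=\int_0^1\phi\Big(\frac{\pi\omega t}2\Big)dt+\frac15\int_0^1\phi\Big(\frac{\pi\omega t}4\Big)dt\ \ge\ 0.7147.
\]
\end{lemma}
\begin{proof}
Let $Q(\omega):=\frac2\pi J(\pi\omega/2)=\frac1\pi\sum_{j\ge1}(-1)^j\sin(j\pi\omega)/j^2$. Then
\[
W(\omega)=\tfrac65\log2+D(\omega),\qquad D(\omega):=\frac{Q(\omega)+\frac25Q(\omega/2)}{\omega}.
\]
The function $Q$ is odd, has period $2$, vanishes at the integers, and has $Q'\ge-\log2$. It is convex on $[0,1]$, and it is concave and nonnegative on $[1,2]$. Its minimum is at $2/3$, where $Q'=0$. The standard values $\mathrm{Cl}_2(\pi/2)=0.91596\ldots$ and $\mathrm{Cl}_2(\pi/3)=1.01494\ldots$ of the Clausen function $\mathrm{Cl}_2(\theta):=\sum_{j\ge1}\sin(j\theta)/j^2$ give
\[
Q(\tfrac32)=-Q(\tfrac12)=0.2915\ldots,\qquad\min Q=-0.3230\ldots>-0.324.
\]
We check that $D\ge-0.117$ in each of five ranges.
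\begin{itemize}
\item On $[1,2]$, we have $Q(\omega)\ge0$, and convexity gives $Q(\omega/2)\ge\omega Q(\frac12)$. So $D\ge\frac25Q(\frac12)$.
\item On $[2,2.4]$, we have $Q(\omega/2)\ge0$ and $Q(\omega)\ge-(\omega-2)\log2$. So $D\ge-\frac16\log2$.
\item On $[2.4,3]$, concavity gives $Q(\omega/2)\ge\frac25Q(\frac32)\ge0.116$. So $D\ge-(0.324-0.0464)/2.4$.
\item On $[3,4]$, both $Q(\omega)$ and $Q(\omega/2)$ are nonnegative.
\item On $[4,\infty)$, we have $D\ge-1.4\cdot0.324/4$.
\end{itemize}
The lemma follows from $\frac65\log2>0.8317$.
\end{proof}

\begin{theorem}\label{thm:HB}
There are absolute constants $\epsilon_0,c_1>0$ and $\kappa_1$ such that the following hold.
\begin{enumerate}
\item[(a)] For all $\kappa\ge4$ and $\epsilon\le\epsilon_0$, some schedule with $O(K_*)$ iterations and total time at most $1.21\,\ell/\sqrt m$ has $\err(\eta)\le\epsilon$.
\item[(b)] For $\kappa\ge\kappa_1$, every schedule with $\err(\eta)\le\epsilon$ has total time at least $(1+c_1)\,\ell/\sqrt m$, however many iterations it uses.
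\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} By Corollary~\ref{cor:order}, some schedule with $O(K_*)$ iterations and total time at most $C\ell$ has $S_\eta\ge\ell$ on $[1,R]$, where $C\ge1$ is absolute. Divide its times by $\bar\omega:=2000C$. The result takes time at most $0.0005\,\ell$ and has $S_\eta\ge\ell$ on $[\bar\omega,\bar\omega R]$.

To cover the fixed interval $[1,\bar\omega]$, we append the $6N$ times
\[
\frac\pi2\cdot\frac j{5N}\quad(1\le j\le5N)\qquad\text{and}\qquad\frac\pi4\cdot\frac jN\quad(1\le j\le N).
\]
They sum to $\frac{11\pi}8N+O(1)$. Their contribution $S^{(N)}$ to $S_\eta$ satisfies
\[
\frac{S^{(N)}(\omega)}{5N}=\int_0^1\phi\Big(\frac{\pi\omega}2\frac{\lceil5Nt\rceil}{5N}\Big)dt+\frac15\int_0^1\phi\Big(\frac{\pi\omega}4\frac{\lceil Nt\rceil}N\Big)dt.
\]
The map $\phi:\reals\to[0,\infty]$ is continuous. So if $\omega_N\to\omega$ along a subsequence, Fatou's lemma gives $\liminf S^{(N)}(\omega_N)/(5N)\ge W(\omega)$ along it. By compactness and Lemma~\ref{lem:W}, we get $\min_{[1,\bar\omega]}S^{(N)}\ge3.573N$ for all $N$ above an absolute constant.

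Take $N=\lceil\ell/3.573\rceil$. For large $\ell$, the combined schedule has error at most $\epsilon$. Since $\frac{11\pi}{8\cdot3.573}<1.209$, its total time is at most $1.2095\,\ell+O(1)\le1.21\,\ell$. Also $6N=O(\ell)=O(K_*)$.

\emph{Part (b).} Suppose that no such constants exist. Then there are schedules, indexed by $n$, with $R_n\to\infty$, total times $T_n>0$, and values $G_n$ of $G$ such that $\liminf G_n/T_n\ge1$. Let $F_n$ be the function \eqref{F} for the $n$th schedule, and let $P_n(z):=\prod_k\cos(\eta_kz)$ be its cosine product.

The function $h_n:=T_n^{-1}\log|F_n|$ is subharmonic, and $h_n(0)=-1$. Fix $a<1$. On the disc $|\zeta|\le a$, we have $\mu_{R_n}\to1$ uniformly, so \eqref{poisson} gives $h_n\le-1+o(1)$ uniformly. The mean of $h_n$ over this disc is at least $h_n(0)=-1$. Together these facts show that $h_n\to-1$ in $L^1$ of the disc.

The map $\zeta\mapsto z$ sends the open upper half-disc onto the upper half-plane, where $P_n$ has no zeros. So $h_n$ is harmonic on the upper half-disc, and the mean value property gives $h_n\to-1$ pointwise there. Since $r^2=1-z^2$ and $\operatorname{Re}r>0$, we obtain
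\begin{equation}\label{limit}
T_n^{-1}\log|P_n(z)|\longrightarrow\operatorname{Re}\sqrt{1-z^2}\qquad(\operatorname{Im}z>0),
\end{equation}
with the principal square root.

We now use the fact that $P_n$ is a product of cosines. We have
\[
\frac{\cos3w}{\cos w}=-4\sin\Big(w-\frac\pi6\Big)\sin\Big(w+\frac\pi6\Big),\qquad|\sin(t+iy)|^2=\sin^2t+\sinh^2y.
\]
It follows that $|P_n(3+3iy)/P_n(1+iy)|$ is nondecreasing in $y>0$. By \eqref{limit}, so is
\[
\chi(y):=\operatorname{Re}\sqrt{1-9(1+iy)^2}-\operatorname{Re}\sqrt{1-(1+iy)^2}.
\]
But $\chi(y)=-\sqrt y+O(y)$ as $y\downarrow0$. Thus $\chi(0+)=0$ and $\chi(y)<0$ for small $y$, which is a contradiction.
\end{proof}

\section{Frictionless Hamiltonian Descent with a fixed number of iterations}\label{sec:packing}

Theorem~\ref{thm:main} leaves a constant factor open in the exponent. For fixed $K$ and $\kappa\to\infty$, we now relate this constant to sphere packing. Let $N_n(a)$ be the largest number of points in $[0,a]^n$ with pairwise distances at least $1$, and let $\beta_n:=\lim_{a\to\infty}N_n(a)/a^n$. Let $\beta_n^{\rm lat}\le\beta_n$ be the largest number of points per unit volume of a lattice in $\reals^n$ with minimum distance $1$.

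\begin{theorem}\label{thm:packing}
Fix $K\ge2$, and let $\mathcal E_K(\kappa)$ be the infimum of $\err(\eta)$ over schedules with $K$ iterations. Then
\[
\frac{\pi^2}2\big(\beta^{\rm lat}_{K-1}\big)^{2/K}\le\liminf_{\kappa\to\infty}\kappa^{1/K}\log\frac1{\mathcal E_K(\kappa)}
\le\limsup_{\kappa\to\infty}\kappa^{1/K}\log\frac1{\mathcal E_K(\kappa)}\le\frac{\pi^2}2\big(\beta_{K-1}\big)^{2/K}.
\]
\end{theorem}

\begin{proof}
Let $n:=K-1$ and $\Delta=\Delta(\eta):=\min_{\omega\in[1,R]}\dist(\omega\eta,\pi\Z^K)$, using the Euclidean distance. Lemma~\ref{lem:dirichlet} gives $\Delta\le\pi\sqrt KR^{-1/K}\to0$. For large $R$, \eqref{phi} then gives $\Delta^2/2\le G(\eta)\le\phi(\Delta)$. Hence $G(\eta)=(\frac12+o(1))\Delta^2$ uniformly in $\eta$, and it suffices to prove
\begin{equation}\label{pack}
\pi^K\beta_n^{\rm lat}-o(1)\le\sup_\eta R\,\Delta(\eta)^K\le\pi^K\beta_n+o(1).
\end{equation}

\emph{Upper bound.} Suppose first that some $\eta_k\ge1$. Choose $\omega_0\in[1,5]$ with $\eta_k\omega_0\in\pi\Z$. Apply Lemma~\ref{lem:dirichlet} to the other $n$ coordinates of $\omega_0\eta$, with $R/5$ in place of $R$. This gives $\Delta\le\pi\sqrt n\,(R/5)^{-1/n}$, so $R\Delta^K=o(1)$.

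Now suppose that all $\eta_k<1$. We may assume $0<\Delta<1$. No nonzero point of $\pi\Z^K$ has the form $t\eta+y$ with $|t|\le R$ and $\|y\|_2<\Delta$. For $|t|\ge1$, this follows from the definition of $\Delta$. For $|t|<1$, all coordinates of such a point are below $2$ in absolute value.

Consequently, the points of $\pi\Z^K$ in any slab of width $R\|\eta\|_2$ orthogonal to $\eta$ have projections onto $\eta^\perp$ that are pairwise at least $\Delta$ apart. Count the lattice points in a cube of side $a\to\infty$ with one edge parallel to $\eta$:
\[
(1+o(1))\frac{a^K}{\pi^K}\le\Big\lceil\frac a{R\|\eta\|_2}\Big\rceil N_n(a/\Delta).
\]
Thus $R\|\eta\|_2\Delta^n\le\pi^K\beta_n$. Taking $\omega=1$ in the definition of $\Delta$ shows $\|\eta\|_2\ge\Delta$, so $R\Delta^K\le\pi^K\beta_n$.

\emph{Lower bound.} We use the lifting construction of \citet{SVC11}. Put $\beta:=\beta_n^{\rm lat}$. By Cholesky factorization, there is a lower triangular matrix $Y$ with $\det Y=\beta$ such that $(YY^\top)^{-1}$ is a Gram matrix of an optimal lattice. So $j^\top(YY^\top)^{-1}j\ge1$ for all nonzero $j\in\Z^n$. Let $w:=(R/\beta)^{1/K}$ and, rounding entrywise, set
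\[
Y_w:=\big[\,\lfloor wY\rfloor\ \ 0\,\big]+\big[\,0\ \ I_n\,\big]\in\Z^{n\times K}.
\]
The last $n$ columns of $Y_w$ form a lower triangular matrix with unit diagonal. Hence the vector $p\in\Z^K$ of signed maximal minors spans $\ker Y_w$ and has $p_1=\pm1$. In particular, $\reals p\cap\Z^K=\Z p$. Since $w^{-2}Y_wY_w^\top\to YY^\top$, the Cauchy--Binet formula gives $\|p\|_2\sim\beta w^n$.

For $z\in\Z^K\setminus\Z p$, the vector $j:=Y_wz$ is nonzero and integral. Therefore, uniformly in $z$,
\[
\dist(z,\reals p)^2=j^\top(Y_wY_w^\top)^{-1}j\ge(1-o(1))/w^2.
\]
Take $\eta:=\pi p/(R+1)$. For $\omega\in[1,R]$, the distance from $\omega\eta$ to $\pi\Z p$ is at least $\pi\|p\|_2/(R+1)\sim\pi/w$. Its distance to the rest of $\pi\Z^K$ is at least $(1-o(1))\pi/w$. Replacing each $\eta_k$ by $|\eta_k|$ does not change $\Delta$, and yields a schedule with $R\Delta^K\ge(1-o(1))\pi^K\beta$. This proves \eqref{pack}.
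\end{proof}

It is known that $\beta_n=\beta_n^{\rm lat}$ for $n=1,2,3,8,24$, with the values $1$, $2/\sqrt3$, $\sqrt2$, $16$ and $2^{24}$ \citep{CS99,Hales05,Viazovska17,CKMRV17}. So the limit exists and is explicit for $K=2,3,4,9,25$. For example,
\[
1-\mathcal E_2(\kappa)\sim\frac{\pi^2}{2\sqrt\kappa},\qquad
1-\mathcal E_9(\kappa)\sim\frac{\pi^2}2\Big(\frac{256}\kappa\Big)^{1/9}.
\]
By the first formula, alternating between two integration times gains about $\pi^2/(4\sqrt\kappa)$ per iteration in the exponent. For large $\kappa$, this already exceeds the gain $\log\varrho\sim2/\sqrt\kappa$ in \eqref{cheb}.

\section{Conclusion}

We have determined the best worst-case rate of Frictionless-HD on strongly convex quadratics, up to absolute constants in the exponent, for every budget of iterations and integration time. The dependence $1/\sqrt\kappa$ in the Chebyshev guarantee improves to $\kappa^{-1/K}$, and resonance rules out anything better. Two synchronously coupled copies of ideal HMC on a Gaussian differ by the same product of cosines \citep{WW23}, so our schedules give the same contraction factors in $2$-Wasserstein distance.

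Three questions remain open. We do not have a closed-form schedule whose iteration count is of optimal order in every regime. We do not know the leading constant of $K_*$ when $\log\kappa$ and $\log(1/\epsilon)$ are comparable. Finally, Theorem~\ref{thm:HB} places the time ratio to Heavy Ball flow in $(1,1.21]$, but does not identify it.

\end{document}
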